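# Estimation of a quadratic functional of a density by selection among nonlinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\int f^2$ from $n$ observations of a density $f$ with a known upper bound. Given a model, we look for the smallest penalty $\delta$ such that, with probability $3/4$, the error is at most $\delta$ plus a constant times the squared distance from $f$ to the model. For products of a fixed number $d\ge2$ of bounded dyadic histograms with $D$ bins, this penalty is of order $\min\{1,n^{-1/2}\max(1,D/n)^{d/2}\}$. When $D$ is of order $n$ this is the parametric rate, although projection U-statistics on a subspace selected from a separate sample are not uniformly consistent in mean square. For graphs of maps of smoothness $s\ge1$ over a space of dimension $D\le n$, the worst-case penalty is of order $n^{-1/2}+(D/n)^s$. We also find the worst-case penalty for graphs over Besov bodies, and give an entropy lower bound for every model whose densities are bounded away from zero.

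**Mathematics Subject Classification.** 62G05, 62G20, 62C20.

**Keywords and phrases.** Quadratic functionals, model selection, nonlinear models, oracle inequalities, higher order U-statistics.

## 1. Introduction

We observe independent random variables $X_1,\dots,X_n$ with a bounded density $f$ and want to estimate $\theta=\int f^2$. Our question is how much is gained by knowing that $f$ is close to a given set of densities, when this set is not a linear space.

Bickel and Ritov [2] found that, for densities of smoothness $\alpha$, the optimal rate is $n^{-1/2}$ if $\alpha\ge1/4$ and $n^{-4\alpha/(1+4\alpha)}$ otherwise. Birgé and Massart [3] extended the lower bound to other functionals, and Laurent [12] obtained the upper bound by projection. In the Gaussian sequence model, Donoho and Nussbaum [6] studied quadratic estimators. Laurent and Massart [14] and Cai and Low [4] handled sparse classes by selecting coordinates.

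Laurent [13] brought model selection to the density model. Up to a linear term and a logarithmic factor, the error of her estimator is bounded by the best value, over a list of histogram spaces $S$, of
$$d^2(f,S)+\frac{\sqrt{\dim S}}{n}.\tag{1}$$
The distance to the model enters through its square, and the dimension through its square root. Later results on adaptation, such as those of Giné and Nickl [7] and of Cleanthous, Georgiadis and Lepski [5], also concern classes defined by smoothness.

At the other extreme, Balakrishnan, Kennedy and Wasserman [1] assume only that a preliminary estimator of $f$ of given accuracy is available. They show that the first order correction, whose bias is the squared error of that estimator, cannot then be improved. For a model with $D$ parameters this gives $D/n$ in place of $\sqrt D/n$.

In this paper we study models which are structured but not linear. One could expect that it is enough to apply (1) to a subspace chosen from preliminary data, for instance a tangent space. We show that this fails for independent coordinates: (1) can stay bounded away from zero for every such choice, while another estimator has error of order $d^2(f,\text{model})+n^{-1/2}$. We determine the optimal penalty for products of bounded dyadic histograms, and show that the estimators of $f$ behind it form a strict hierarchy according to their order. We then find the worst-case penalty for graphs of maps of smoothness $s$. In particular, the threshold $\alpha=1/4$ holds uniformly over such graphs above a Besov body if and only if $s\ge3/2$.

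The upper bounds combine two known devices. One is the double cross-fitting of Newey and Robins [17], see also [15]. The other is the unbiased estimation of Taylor polynomials, used by Nemirovski [16] and Koltchinskii and Li [10], and related to the higher order influence functions of Robins *et al.* [18]. To our knowledge, the resulting penalties for nonlinear models, their optimality and the hierarchy are new.

Section 2 defines the optimal penalty and the estimators. The main results are stated in Section 3. The upper bounds rest on an oracle inequality given in Section 4. Proofs are in Section 5, apart from two lemmas proved in the Appendix.

## 2. Estimation *via* nonlinear models

Densities are taken with respect to a probability measure $\mu$, which is Lebesgue measure on a unit cube in the examples. We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $d(\cdot,\cdot)$ for the norm, scalar product and distance of $\mathbb L^2(\mu)$, and $P_S$ for the orthogonal projection onto $S$. Fix $M\ge2$ and let $\mathcal D(M)$ be the set of densities bounded by $M$. On this set, $\theta(f)=\|f\|^2\le M$.

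For a model $\mathcal F\subset\mathcal D(M)$ and $K\ge1$, consider the inequality
$$\mathbb P_f\Big(|\widehat\theta-\theta(f)|\le K\,d^2(f,\mathcal F)+\delta\Big)\ge\frac34\qquad\text{for all }f\in\mathcal D(M).\tag{2}$$
The **optimal penalty** $\delta_n(\mathcal F,K)$ is the infimum of the $\delta$ for which some estimator satisfies (2). If (2) is required only for $f\in\mathcal F$, we get the minimax error in probability over $\mathcal F$. We denote it by $\delta_n(\mathcal F,\infty)$. It is at most $\delta_n(\mathcal F,K)$.

Fix $k\ge0$ and form $2k+2$ disjoint blocks of $N=\lfloor n/(2k+2)\rfloor$ observations. The first block is called the pilot. From the pilot and $k$ other blocks we compute an estimator $\widehat g$ of $f$. The same rule, applied to the pilot and $k$ further blocks, gives $\widehat g'$. Let $\mathbb P_N$ be the empirical measure of the last block, and set
$$T=\mathbb P_N(\widehat g+\widehat g')-\langle\widehat g,\widehat g'\rangle.\tag{3}$$
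Write $\mathbb E_0$ for expectation given the pilot, and $g=\mathbb E_0\widehat g$. Then
$$\mathbb E_0T=\theta-\|f-g\|^2.$$
Like a projection U-statistic, $T$ estimates a lower bound for $\theta$. Statistics of this kind can therefore be combined by a penalized supremum.

The fluctuations of $T$ will be controlled by two numbers $v$ and $\kappa\ge M$ such that, for all $f\in\mathcal D(M)$ and $h\in\mathbb L^2(\mu)$,
$$\mathbb E_0\|\widehat g-g\|^2\le v,\qquad \mathbb E_0\langle\widehat g-g,h\rangle^2\le\frac{\kappa\|h\|^2}{N}.\tag{4}$$
When $\kappa$ is bounded, the quantity which replaces (1) is
$$\|f-g\|^2+\sqrt{v/n}.\tag{5}$$

**Linear models.** Let $S$ have an orthonormal basis $e_1,\dots,e_D$. The empirical projection computed on a block is $\widehat a=\sum_j\big(N^{-1}\sum_ie_j(X_i)\big)e_j$. Its mean is $P_Sf$, and it satisfies (4) with $v=MD/N$ and $\kappa=M$. For $\widehat g=\widehat a$, (5) reduces to (1).

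**Product models.** Let $S_J$ be the space of step functions on $2^J$ equal subintervals of $[0,1]$. For $D=2^J\ge2$, let $\mathcal P_{d,D}$ be the set of densities $p_1\otimes\dots\otimes p_d$ on $[0,1]^d$ whose factors are densities in $S_J$ bounded by $2$. We take $k=d$ and
$$\widehat g=\widehat p_1\otimes\dots\otimes\widehat p_d,\tag{6}$$
where $\widehat p_l$ is the histogram of the $l$-th coordinate in the $l$-th block.

**Smooth graphs.** Let $H$ be a closed subspace of $\mathbb L^2(\mu)$ and let $\Lambda:H\to\mathbb L^2(\mu)$ be a known map. We set
$$\mathcal F_\Lambda=\{f\in\mathcal D(M):\ f=\Lambda(P_Hf)\}.$$
Let $B=\{a\in H:\|a\|\le\sqrt M\}$, $s\ge1$ and $k=\lceil s\rceil-1$. We call $\Lambda$ *$(s,L)$-smooth* if it is $k$ times Fréchet differentiable and, for $a,a'\in B$, in operator norm,
$$\max_{0\le j\le k}\|\Lambda^{(j)}(a)\|\le L,\qquad \|\Lambda^{(k)}(a)-\Lambda^{(k)}(a')\|\le L\|a-a'\|^{s-k}.$$
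Such a map is $L$-Lipschitz on $B$. Let $S\subset H$ be finite dimensional, let $a_0\in B$ be computed from the pilot, and let $\widehat a_1,\dots,\widehat a_k$ be empirical projections onto $S$ computed on distinct blocks. We use
$$\widehat g=\sum_{j=0}^k\frac1{j!}\Lambda^{(j)}(a_0)[\widehat a_1-a_0,\dots,\widehat a_j-a_0].\tag{7}$$

## 3. Main results

We begin with product models.

**Theorem 1.** *Let $d\ge2$, $M\ge2^d$, and let $D\ge2$ be a power of $2$.*

*(i) There is $K_0(d,M)$ such that, for $K_0\le K<\infty$ and all $n$,*
$$c(d,K)\,\psi_n\le\delta_n(\mathcal P_{d,D},K)\le C(d,M)\,\psi_n,\qquad \psi_n=\min\Big\{1,\ \frac1{\sqrt n}\max\Big(1,\frac Dn\Big)^{d/2}\Big\}.$$

*(ii) Let $1\le k<d$ and $n\ge k$. Let $\widehat g$ be computed from two independent $n$-samples. Assume that, given the first sample, $\widehat g$ is a square integrable $\mathbb L^2$-valued U-statistic of order $k$ of the second one. Let $g$ be its conditional mean and $v$ the conditional expectation of $\|\widehat g-g\|^2$. Then*
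$$\sup_{f\in\mathcal P_{d,D}}\mathbb E_f\Big[\|f-g\|^2+\sqrt{v/n}\Big]\ge c(d)\min\Big(1,\frac Dn\Big)^d.$$

**Comments.**

1) The optimal penalty is of order $n^{-1/2}$ if and only if $D=O(n)$. It tends to zero if and only if $n/D^{d/(d+1)}\to\infty$, which allows many more bins than observations on each axis.

2) The case $k=1$ of (ii) covers every finite dimensional subspace $S$ chosen from the first sample. If $D\ge n$, the worst-case expectation of (1) is therefore bounded away from zero. This reflects the actual risk. Let $\widehat\theta$ be the usual U-statistic for $\|P_Sf\|^2$ computed on the second sample, minus a nonnegative penalty computed on the first. Its conditional bias is at least $d^2(f,S)$ in absolute value. The densities used in the proof satisfy $f\ge2^{-d}$, so the covariance matrix of an orthonormal basis of $S$ has at least $\dim S-1$ eigenvalues not smaller than $2^{-d}$. The conditional variance of $\widehat\theta$ is thus at least $4^{-d}(\dim S-1)/n^2$, and its worst-case quadratic risk does not tend to zero.

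3) When $D$ is of order $n$, the estimator (6), which has order $d$, makes (5) of order $n^{-1/2}$. No estimator of lower order makes it tend to zero uniformly on the model. Hence no fixed order is sufficient for all models.

4) If $f$ is exactly a product, one can multiply estimators of the $\|p_l\|^2$. This procedure has a bias of order $d(f,\mathcal P_{d,D})$ outside the model. Part (i) gives the cost of having the square of this distance, as in (1).

We now turn to smooth graphs. Take the sample space $[0,1]^2$ and regard $S_J$ as a space of functions of the first coordinate. Let $H_1$ be the space of all square integrable functions of that coordinate. For $\Lambda$ defined on $H_1$, set
$$\mathcal F_\Lambda(\alpha,R)=\big\{f\in\mathcal F_\Lambda:\ \|P_{H_1}f-P_{S_J}f\|\le R2^{-J\alpha}\ \text{for all }J\ge0\big\}.$$
Such a density is a known function of its first marginal, and this marginal lies in a Besov body of type $\mathcal B_{\alpha,2,\infty}$.

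**Theorem 2.** *Let $s\ge1$. There are $L_0(s,M)$ and $K_0(s,L,M)$ such that the following holds for $L\ge L_0$, $K_0\le K\le\infty$ and $n\ge3$. The suprema are over all $(s,L)$-smooth maps. The constants in $\asymp$ depend only on $s,L,M$, and in (ii) also on $\alpha,R$.*

*(i) If $H=S_J$ and $2\le D=2^J\le n$, then*
$$\sup_\Lambda\delta_n(\mathcal F_\Lambda,K)\asymp\frac1{\sqrt n}+\Big(\frac Dn\Big)^s.$$
*The upper bound holds for every $H$ of dimension $D\le n$, on any sample space.*

*(ii) If $H=H_1$, $0<\alpha\le1$ and $R>0$, then*
$$\sup_\Lambda\delta_n\big(\mathcal F_\Lambda(\alpha,R),K\big)\asymp\frac1{\sqrt n}+n^{-\frac{4\alpha}{1+4\alpha}}+n^{-\frac{2\alpha s}{1+2\alpha}}.$$
*For each $\Lambda$, one estimator, which does not depend on $\alpha$ or $R$, attains this bound with the middle term replaced by $(\sqrt{\log n}/n)^{4\alpha/(1+4\alpha)}$.*

**Comments.**

1) On the model in (i), $\theta=\|\Lambda(a)\|^2$ is a functional of smoothness $s$ of a $D$-dimensional parameter. For general functionals of this kind in the Gaussian model, the optimal error is $n^{-1/2}+(D/n)^{s/2}$, see [11,16]. Here the exponent is doubled.

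2) The rate in (ii) is parametric if and only if
$$\alpha\ge\max\Big(\frac14,\ \frac1{4s-2}\Big).$$
For $s=1$ this is $\alpha\ge1/2$, the usual requirement that $f$ be estimable at the rate $n^{-1/4}$. For $s\ge3/2$ it is the threshold of Bickel and Ritov.

3) The lower bounds concern the least favourable map, which in our construction depends on $n$. A particular graph may have a smaller penalty.

The last result limits what any particular structure can achieve.

**Theorem 3.** *Let $A\ge1$ and $1\le K<\infty$. There are $c,C>0$, depending only on $A,K,M$, with the following property. Suppose that $\mathcal F\subset\mathcal D(M)$ contains densities $f_1,\dots,f_V$, bounded below by $1/M$, with $\varepsilon\le\|f_i-f_j\|\le A\varepsilon$ for $i\ne j$. If*
$$\varepsilon^2\ge\frac C{\sqrt n}\qquad\text{and}\qquad\log V\ge Cn^2\varepsilon^4,$$
*then $\delta_n(\mathcal F,K)\ge c\,\varepsilon^2$.*

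**Comments.**

1) Above the parametric rate, the square root in (1) cannot be improved for any such model, once dimension is replaced by local entropy. If such sets exist for a fixed $A$ and all small $\varepsilon$, with $\log V$ of order $\varepsilon^{-1/\alpha}$ and $\alpha<1/4$, then the penalty is at least of order $n^{-4\alpha/(1+4\alpha)}$.

2) Jia and Polyanskiy [9] proved a related square root inequality between testing and estimation, for convex orthosymmetric sets in the Gaussian sequence model. Theorem 3 needs no convexity or symmetry because (2) also constrains the estimator near the model.

## 4. An oracle inequality

The following proposition is the counterpart, in probability, of Proposition 2 in [13], with arbitrary estimators in place of projections. Write $\nu_N(h)=\mathbb P_Nh-\langle h,f\rangle$.

**Proposition 1.** *Let $(\widehat g_m)_{m\in\mathcal M}$ be a countable family of estimators as in Section 2, with conditional means $g_m$, satisfying (4) with constants $v_m$ and $\kappa$. Let $w_m>0$ satisfy $\sum_m1/w_m\le\gamma$. Define $T_m$ by (3), and set*
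$$\operatorname{pen}(m)=\sqrt{\frac{3\kappa w_mv_m}N}+\frac{3\kappa w_m}N,\qquad\widehat\theta=\sup_{m\in\mathcal M}\big[T_m-\operatorname{pen}(m)\big].$$
*For every $f\in\mathcal D(M)$, with probability at least $1-\gamma$,*
$$-\inf_{m\in\mathcal M}\Big[\frac32\|f-g_m\|^2+2\operatorname{pen}(m)\Big]\le\widehat\theta-\theta-2\nu_N(f)\le0.$$

**Comments.**

1) Linear spaces, product models and graphs may appear in the same list. The estimators $\widehat g_m$ need not be consistent.

2) Suppose that $2k+2$ divides $n$. Averaging over the cyclic permutations of the blocks turns $2\nu_N(f)$ into the usual linear term $\frac2n\sum_{i=1}^n(f(X_i)-\theta)$.

3) Theorems 1 and 2 show that (5), together with the parametric term, gives the optimal penalty in the situations they cover. We do not know whether this is true for every model.

## 5. Proofs

The letters $c$ and $C$ denote positive constants, which may change between occurrences and depend only on the parameters allowed in the statement being proved. In the upper bounds we assume $N\ge1$. For smaller $n$, the estimator $\widehat\theta=0$ is sufficient.

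### 5.1. Proof of Proposition 1

Fix $m$ and condition on the pilot. Put $\beta=g_m-f$, $e=\widehat g_m-g_m$ and $e'=\widehat g_m'-g_m$. By (3),
$$R_m:=T_m-\theta-2\nu_N(f)+\|\beta\|^2=\nu_N(e+e'+2\beta)-\langle\beta,e+e'\rangle-\langle e,e'\rangle.$$
The three terms on the right are centred and uncorrelated. We have $\mathbb E\nu_N(h)^2\le M\|h\|^2/N$ for fixed $h$. Hence (4) gives
$$\mathbb E_0R_m^2\le\frac{M(2v_m+4\|\beta\|^2)+2\kappa\|\beta\|^2+\kappa v_m}N\le\frac{\kappa(3v_m+6\|\beta\|^2)}N.$$
By Chebyshev's inequality, outside an event of probability at most $1/w_m$,
$$|R_m|\le\sqrt{\frac{3\kappa w_mv_m}N}+\|\beta\|\sqrt{\frac{6\kappa w_m}N}\le\operatorname{pen}(m)+\frac12\|\beta\|^2.$$
This holds for all $m$ with probability at least $1-\gamma$. Subtracting the penalty and taking the supremum proves the proposition. $\square$

We always take $\gamma=1/12$. Since $\mathbb E\nu_N(f)^2\le M^2/N$, with probability at least $5/6$ we have
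$$|\widehat\theta-\theta|\le\inf_m\Big[\frac32\|f-g_m\|^2+2\operatorname{pen}(m)\Big]+\frac C{\sqrt n}.\tag{8}$$

### 5.2. Preliminaries for the lower bounds

We use the method of two mixtures, see [19]. Take two finitely supported priors on $\mathcal D(M)$, under which $\theta$ has constant values $\theta_0$ and $\theta_1$. Suppose that the first is carried by $\mathcal F$, and the second by densities within distance $\Delta$ of $\mathcal F$. If the two mixture laws of the sample are at total variation distance at most $1/4$, then
$$|\theta_0-\theta_1|\le2\delta_n(\mathcal F,K)+K\Delta^2.\tag{9}$$
Indeed, otherwise (2) would yield a test with both error probabilities at most $1/4$. If both priors are carried by $\mathcal F$, the same argument gives $|\theta_0-\theta_1|\le2\delta_n(\mathcal F,\infty)$.

The total variation distance is at most half the $\mathbb L^2(\mu^{\otimes n})$ distance between the densities. The latter is computed from $\langle f^{\otimes n},g^{\otimes n}\rangle=\langle f,g\rangle^n$.

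For $q$ a power of $2$, divide $[0,1]$ into $q$ equal intervals. Let $h_i$ equal $1$ on the left half of the $i$-th interval, $-1$ on its right half, and $0$ elsewhere. For $\omega\in\{-1,1\}^q$, put $b_\omega=\sum_i\omega_ih_i$. Then
$$|b_\omega|=1,\qquad\int b_\omega=0,\qquad\langle b_\omega,b_{\omega'}\rangle=\frac1q\sum_i\omega_i\omega_i'.$$

Taking $q=1$ and the two densities $1+th_1(x_1)$, with $t=t_0$ and $t=t_0+c/\sqrt n$ for a small fixed $t_0>0$, gives the lower bound $c/\sqrt n$. This applies to Theorem 1(i), and to both parts of Theorem 2 with $\Lambda(a)=a$.

### 5.3. Proof of Theorem 1

**Upper bound in (i).** Let $f\in\mathcal D(M)$, $p_l=\mathbb E\widehat p_l$ and $\xi_l=\widehat p_l-p_l$. The mean of (6) is $g=\bigotimes_lp_l$.

For $f^*=\bigotimes_lp_l^*\in\mathcal P_{d,D}$, the function $p_l-p_l^*$ is an orthogonal projection of $f-f^*$. All the factors have norm at most $\sqrt M$, so replacing them one at a time gives $\|g-f^*\|\le dM^{(d-1)/2}\|f-f^*\|$. Therefore
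$$\|f-g\|\le C\,d(f,\mathcal P_{d,D}).$$

The difference $\widehat g-g$ is the sum, over nonempty $I\subset\{1,\dots,d\}$, of the tensor products with factors $\xi_l$ for $l\in I$ and $p_l$ for $l\notin I$. These terms are uncorrelated. The term indexed by $I$ has expected squared norm at most $M^d(D/N)^{|I|}$. Its covariance operator is a tensor product, of norm at most $M^dN^{-|I|}$. Thus (4) holds with
$$v=C\max(1,D/n)^d,\qquad\kappa=(2M)^d.$$
Inequality (8), for this single estimator, gives the penalty $Cn^{-1/2}\max(1,D/n)^{d/2}$. The estimator $\widehat\theta=0$ gives the penalty $M$.

**Lower bound in (i).** Let $q=D/2$. If $q<n$, the bound $c/\sqrt n$ of Section 5.2 is sufficient, so assume $q\ge n$. Draw $\omega=(\omega_1,\dots,\omega_d)$ uniformly from $(\{-1,1\}^q)^d$, and set
$$f_\omega=\bigotimes_{l=1}^d\Big(1+\frac12b_{\omega_l}\Big),\qquad u_\omega=2^{-d}\bigotimes_{l=1}^db_{\omega_l}.$$
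We compare $f_\omega$ with $f_\omega-\eta u_\omega$, where
$$\eta=c_0\min\{1,\ n^{-1/2}(q/n)^{d/2}\},\qquad c_0\le\frac1{2K}.$$
Both functions belong to $\mathcal D(M)$. We have $\theta(f_\omega)=(5/4)^d$ and $\langle f_\omega,u_\omega\rangle=\|u_\omega\|^2=4^{-d}$. Hence $\theta$ is constant under each prior, and
$$\theta_0-\theta_1=(2\eta-\eta^2)4^{-d}\ge\eta4^{-d}.$$
We may take $\Delta^2=\eta^24^{-d}$. If the mixtures are within $1/4$ in total variation, (9) gives $\delta_n\ge\eta4^{-d}/4$, which is the announced bound.

To compare the mixtures, put $t=2^{-d-1}$ and $f_\omega^*=(f_\omega-t)/(1-t)$. Then
$$f_\omega=(1-t)f_\omega^*+t\cdot1,\qquad f_\omega-\eta u_\omega=(1-t)f_\omega^*+t\Big(1-\frac\eta tu_\omega\Big),$$
and all the components are densities. Reveal from which component each observation was drawn. Reveal also the sign $\omega_{l,i}$ whenever an observation from $f_\omega^*$ has its $l$-th coordinate in the $i$-th interval. This can only increase the total variation distance.

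Condition on the component labels, the observations from $f_\omega^*$ and the revealed signs. These variables have the same law under both priors. The value $f_\omega^*(x)$ depends only on the $d$ signs attached to $x$, so the unrevealed signs remain independent and uniform. At most $n$ signs have been revealed on each axis.

The remaining $n'\le n$ observations are uniform under the first prior. Under the second, they have density $1-\eta u_\omega/t$ given $\omega$. Let $\omega,\omega'$ be independent draws from the conditional law of the signs, and put $z_l=\langle b_{\omega_l},b_{\omega_l'}\rangle$. The conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+4\eta^2\prod_lz_l\Big)^{n'}\le\mathbb E\exp\Big(4n\eta^2\prod_l|z_l|\Big).$$
Now $|z_l|\le n/q+|\zeta_l|$, where $q\zeta_l$ is a sum of at most $q$ independent uniform signs. Since $d\ge2$ and $|\zeta_l|\le1$,
$$\prod_l|z_l|\le\frac1d\sum_l|z_l|^d\le2^d\Big[\Big(\frac nq\Big)^d+\frac1d\sum_l\zeta_l^2\Big].$$
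Each $\zeta_l$ is subgaussian with variance parameter $1/q$. With $\lambda=2^{d+2}n\eta^2$, Jensen's inequality therefore gives
$$1+\chi^2\le\exp\big(\lambda(n/q)^d\big)\,(1-2\lambda/q)^{-1/2}.$$
Both $\lambda(n/q)^d$ and $\lambda/q$ are at most $2^{d+2}c_0^2$. For $c_0$ small enough, $\chi^2\le1/4$, and the total variation distance is at most $1/4$.

**Proof of (ii).** Let $q$ be the largest power of $2$ not exceeding $\min(D/2,n)$. Set $\epsilon=1/(4\sqrt n)$ and $e_i=\sqrt q\,h_i$. Put the uniform prior on the signs in
$$f_\omega=\bigotimes_{l=1}^dp_l,\qquad p_l=1+\epsilon\sum_{i=1}^q\omega_{l,i}e_i.$$
We have $3/4\le p_l\le5/4$, so $f_\omega\in\mathcal P_{d,D}$.

For $\mathbf i=(i_1,\dots,i_d)$, write $e_{\mathbf i}=\bigotimes_le_{i_l}$ and $\omega_{\mathbf i}=\prod_l\omega_{l,i_l}$. The functions $e_{\mathbf i}$ are orthonormal, and $\langle f_\omega,e_{\mathbf i}\rangle=\epsilon^d\omega_{\mathbf i}$. For a function $F$ of the signs, let $\partial_{\mathbf i}F$ be the average of $\omega_{\mathbf i}F$ over the $2^d$ values of $(\omega_{l,i_l})_{l\le d}$, the other signs being fixed.

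Given the first sample, let $\varphi_{\mathbf i}(\omega)$ and $v_{\mathbf i}(\omega)$ be the mean and the variance of $\langle\widehat g,e_{\mathbf i}\rangle$ under $f_\omega$. The following lemma, proved in the Appendix, is where $k<d$ is used.

**Lemma 1.** *For all $\omega$ and $\mathbf i$, $(\partial_{\mathbf i}\varphi_{\mathbf i}(\omega))^2\le C(d)\,v_{\mathbf i}(\omega)/n$.*

The likelihood of the first sample factorizes over the signs. They are therefore independent under the posterior, with variances $\sigma_{l,i}^2\le1$.

Changing one sign changes the law of one observation by at most $8\epsilon^2$ in Kullback divergence. By Pinsker's inequality, it changes the law of the first sample by at most $1/2$ in total variation. The expected absolute value of the posterior mean of that sign is thus at most $1/2$, which gives $\mathbb E\sigma_{l,i}^2\ge1/2$. The $d$ coordinates are independent, so $\sigma_{\mathbf i}^2=\prod_l\sigma_{l,i_l}^2$ satisfies $\mathbb E\sigma_{\mathbf i}^2\ge2^{-d}$.

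Condition on the first sample and on all the signs other than $(\omega_{l,i_l})_{l\le d}$. The product of these $d$ signs, each centred at its posterior mean, has second moment $\sigma_{\mathbf i}^2$. Its scalar product with any $F$ is $\sigma_{\mathbf i}^2\,\partial_{\mathbf i}F$. By the Cauchy–Schwarz inequality, the conditional second moment of $F$ is at least $\sigma_{\mathbf i}^2(\partial_{\mathbf i}F)^2$.

Apply this to $F=\varphi_{\mathbf i}-\epsilon^d\omega_{\mathbf i}$, and let $Z$ be the number of $\mathbf i$ such that $|\partial_{\mathbf i}\varphi_{\mathbf i}|>\epsilon^d/2$. We obtain
$$\mathbb E\|g-f_\omega\|^2\ge\sum_{\mathbf i}\mathbb E\big[\sigma_{\mathbf i}^2(\partial_{\mathbf i}\varphi_{\mathbf i}-\epsilon^d)^2\big]\ge\frac{\epsilon^{2d}}4\Big[\Big(\frac q2\Big)^d-\mathbb EZ\Big].\tag{10}$$
Lemma 1 and $\sum_{\mathbf i}v_{\mathbf i}\le v$ give $Z\epsilon^{2d}\le Cv/n$. Since also $Z\epsilon^{2d}\le(q\epsilon^2)^d\le1$, we have
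$$Z\epsilon^{2d}\le C\sqrt{v/n}.\tag{11}$$
By (10) and (11), the Bayes expectation of $\|f-g\|^2+\sqrt{v/n}$ is at least $c(q\epsilon^2)^d$. This is of order $\min(1,D/n)^d$. $\square$

### 5.4. Proof of Theorem 2

The upper bounds use the following lemma, proved in the Appendix.

**Lemma 2.** *Let $\Lambda$ be $(s,L)$-smooth and $D=\dim S$. Assume that $s\le2$ or $D\le n$. Then the estimator (7) satisfies (4) with $v=CD/n$ and $\kappa=C$, where $C=C(s,L,M)$, and*
$$\|g-\Lambda(P_Sf)\|\le L\|P_Sf-a_0\|^s.$$

Let $f\in\mathcal D(M)$ and $a=P_Hf$. Denote by $\Delta$ the distance from $f$ to the model under consideration, which we may assume nonempty. Then $\Delta\le2\sqrt M$, and the Lipschitz property gives
$$\|f-\Lambda(a)\|\le(1+L)\Delta.\tag{12}$$

**Upper bound in (i).** Take $S=H$. Let $a_0$ be the point of $B$ nearest to the empirical projection computed on the pilot. With probability at least $11/12$, $\|a-a_0\|^2\le CD/n$. On this event, (12) and Lemma 2 give
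$$\|f-g\|^2\le C\Delta^2+C(D/n)^s.$$
For this single estimator the penalty is at most $C\sqrt D/n\le C/\sqrt n$. We conclude by (8).

**Upper bounds in (ii).** If $s>2$, then $\Lambda$ is also $(2,L)$-smooth, and the third term of the rate for $s=2$ is dominated by the second. We may thus assume $s\le2$.

Use (7) with $S=S_J$. Let $a_0$ be the point of $B$ nearest to the empirical projection of the pilot onto $S_{J_0}$, where $2^{J_0}\asymp n^{1/(1+2\alpha)}$. For every $j$,
$$\|a-P_{S_j}f\|\le\Delta+R2^{-j\alpha}.$$
Hence, with probability at least $11/12$, $\|a-a_0\|\le\Delta+Cn^{-\alpha/(1+2\alpha)}$. We combine these bounds with (12) and Lemma 2, using that $s\ge1$ and that $\Delta$ is bounded. This gives
$$\|f-g\|^2\le C(s,L,M)\Delta^2+C2^{-2J\alpha}+Cn^{-\frac{2\alpha s}{1+2\alpha}}.$$
With weight $w$, the penalty is at most $C(\sqrt{w2^J}+w)/n$. If $\alpha$ is known, take $w=12$ and $2^J\asymp n^{2/(1+4\alpha)}$, and apply (8).

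For the adaptive estimator, let $\ell=\lceil\log n\rceil$. For each $\alpha_m=m/\ell$, $1\le m\le\ell$, take
$$2^{J_0}\asymp n^{1/(1+2\alpha_m)},\qquad2^J\asymp(n^2/\ell)^{1/(1+4\alpha_m)},\qquad w_m=12\ell.$$
Some $\alpha_m$ is within $1/\ell$ of $\alpha$. Replacing $\alpha$ by this $\alpha_m$ changes $2^{J_0}$ and $2^J$ by bounded factors. Inequality (8), evaluated at this $m$, gives the adaptive bound.

**Lower bounds.** We construct a map which is smooth, but whose values cannot be told apart at the accuracy with which $a$ can be estimated. The use of bumps on a large packing goes back to the lower bounds for smooth functionals in [16].

Let $q$ be a power of $2$ larger than a suitable absolute constant. Let
$$0<\rho\le\frac14,\qquad n\rho^2\le\frac q{100},$$
and set $p_\omega=1+\rho b_\omega(x_1)$. Assume that $H$ contains these functions.

Draw two lists $\mathcal C_0$ and $\mathcal C_1$, each made of $V=\lfloor e^{q/20}\rfloor$ independent uniform elements of $\{-1,1\}^q$. By Hoeffding's inequality, the probability that two of these $2V$ words differ in fewer than $q/4$ places is at most $2V^2e^{-q/8}\le1/4$. Moreover, with $\bar p_j=V^{-1}\sum_{\omega\in\mathcal C_j}p_\omega^{\otimes n}$,
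$$\mathbb E\|\bar p_0-\bar p_1\|^2\le\frac{2(1+\rho^2)^n}V.$$
We can therefore fix the lists so that the $2V$ functions $p_\omega$ are at mutual distances at least $\rho$, and
$$\|\bar p_0-\bar p_1\|^2\le4e^{q/100}/V.\tag{13}$$

Let $(r_\omega)_{\omega\in\mathcal C_1}$ be distinct Rademacher functions of the second coordinate. They are centred, orthonormal and take the values $\pm1$. Fix a smooth function $\chi$ on $\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$, and define
$$\Lambda(a)=a+\rho^s\sum_{\omega\in\mathcal C_1}\chi\Big(\frac{\|a-p_\omega\|^2}{\rho^2}\Big)r_\omega.$$
The bumps have disjoint supports, so the $j$-th derivative of the second term is bounded by $C_j\rho^{s-j}$. The increments of its $k$-th derivative are then at most
$$C\min\big(\rho^{s-k},\ \rho^{s-k-1}\|a-a'\|\big)\le C\|a-a'\|^{s-k}.$$
Thus $\Lambda$ is $(s,L_0)$-smooth for some $L_0(s,M)$.

The densities $p_\omega$ for $\omega\in\mathcal C_0$, and $f_\omega=p_\omega+\rho^sr_\omega$ for $\omega\in\mathcal C_1$, all belong to $\mathcal F_\Lambda$. On the first family $\theta=1+\rho^2$, and on the second $\theta=1+\rho^2+\rho^{2s}$.

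For distinct $\omega,\omega'\in\mathcal C_1$, the four scalar products between $\{f_\omega,p_\omega\}$ and $\{f_{\omega'},p_{\omega'}\}$ are equal. The functions $f_\omega^{\otimes n}-p_\omega^{\otimes n}$ are therefore orthogonal, and
$$\Big\|\frac1V\sum_{\omega\in\mathcal C_1}f_\omega^{\otimes n}-\bar p_1\Big\|^2\le\frac{(1+2\rho^2)^n}V\le\frac{e^{q/50}}V.\tag{14}$$
For large $q$, (13) and (14) show that the two mixtures are within $1/4$ in total variation. The minimax error over any class containing both families is at least $\rho^{2s}/2$.

For (i), take $q=D/2$ and $\rho^2=q/(100n)$. For (ii), take $q\asymp n^{1/(1+2\alpha)}$ and $\rho=cq^{-\alpha}$, with $c\le R$ small enough. Both families then lie in $\mathcal F_\Lambda(\alpha,R)$. These choices give the terms $(D/n)^s$ and $n^{-2\alpha s/(1+2\alpha)}$. If $q$ is too small for the construction, these terms are at most $C/\sqrt n$, and Section 5.2 applies.

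The remaining term in (ii) is the classical one [2,3]. Take $\Lambda(a)=a$ and compare the uniform density with the uniform mixture of all the $p_\omega$. The $\chi^2$ divergence is at most $\exp(n^2\rho^4/(2q))-1$. Choose $q\asymp n^{2/(1+4\alpha)}$ and $\rho=cq^{-\alpha}$. The values of $\theta$ then differ by $\rho^2\asymp n^{-4\alpha/(1+4\alpha)}$. $\square$

### 5.5. Proof of Theorem 3

Suppose that (2) holds with penalty $\delta$. Set
$$\eta=\frac1{64KA^2},\qquad\gamma=\frac\eta{128A^2}.$$
Taking the median of a number of independent copies depending only on $\gamma$, we obtain (2) with probability $1-\gamma$. This multiplies $n$ by a constant, which we absorb into the constant $C$ of the statement. We keep the notation $n$.

Draw $f$ uniformly from $\{f_1,\dots,f_V\}$, and then an infinite sample from $f$. Let $\bar f_t$ be the posterior mean after $t$ observations, and $r_t=\mathbb E\|f-\bar f_t\|^2$. By convexity, $\|f-\bar f_t\|\le A\varepsilon$. By the martingale property,
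$$\mathbb E\|\bar f_{t+j}-\bar f_t\|^2=r_t-r_{t+j}.$$

Put $t_*=\lfloor\log V/(4MA^2\varepsilon^2)\rfloor$. The assumptions ensure that $t_*\ge n$ and $V\ge16$. The Kullback divergences between the $f_i$ are at most $MA^2\varepsilon^2$. For $t\le t_*$, Fano's inequality gives $\mathbb P(\|f-\bar f_t\|\ge\varepsilon/2)\ge1/2$, so that $r_t\ge\varepsilon^2/8$. Cutting $[0,t_*]$ into intervals of length $n$, we find $t$ such that
$$r_t\ge\frac{\varepsilon^2}8,\qquad r_t-r_{t+n}\le\frac\tau n,\qquad\text{where }\tau=\frac{16MA^4n^2\varepsilon^4}{\log V}.\tag{15}$$

Write $\bar f=\bar f_t$ and $f^\eta=(1-\eta)f+\eta\bar f$. Then $f^\eta\in\mathcal D(M)$ and $d(f^\eta,\mathcal F)\le\eta A\varepsilon$. Given the first $t$ observations, let $Q_0$ and $Q_1$ be the mixture laws of $n$ new observations from $f$ and from $f^\eta$ respectively.

We apply the chain rule to the predictive densities, as in Yang and Barron [20]. Since $\bar f\ge1/M$, (15) gives
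$$\mathbb E\operatorname{KL}(Q_0,\bar f^{\otimes n})\le M\sum_{j=0}^{n-1}\mathbb E\|\bar f_{t+j}-\bar f\|^2\le M\tau.$$
Replacing each observation, with probability $\eta$, by an independent draw from $\bar f$ sends $Q_0$ to $Q_1$ and leaves $\bar f^{\otimes n}$ unchanged. The same bound therefore holds for $Q_1$. By Pinsker's inequality,
$$\mathbb E\operatorname{TV}(Q_0,Q_1)\le\sqrt{2M\tau}.\tag{16}$$

Let $Y=\langle f-\bar f,\bar f\rangle$. After $t+n$ observations, the posterior mean of $\langle f,\bar f\rangle$ is at least as accurate in mean square as the average of $\bar f$ over the last $n$ of them. Hence
$$\mathbb EY^2=\mathbb E\langle\bar f_{t+n}-\bar f,\bar f\rangle^2+\mathbb E\langle f-\bar f_{t+n},\bar f\rangle^2\le\frac{M\tau+M^2}n.\tag{17}$$
We also have
$$\theta(f)-\|\bar f\|^2=\|f-\bar f\|^2+2Y,\qquad\theta(f^\eta)-\|\bar f\|^2=(1-\eta)^2\|f-\bar f\|^2+2(1-\eta)Y.$$

Compute $\widehat\theta$ on the $n$ new observations, and let $W$ be the point of $[0,A^2\varepsilon^2]$ nearest to $\widehat\theta-\|\bar f\|^2$. Let $m_0$ and $m_1$ be the overall expectations of $W$ when these observations come from $f$ and from $f^\eta$. By (2),
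$$|m_0-r_t|\le\delta+2\mathbb E|Y|+\gamma A^2\varepsilon^2,$$
$$|m_1-(1-\eta)^2r_t|\le\delta+2\mathbb E|Y|+(\gamma+K\eta^2)A^2\varepsilon^2.$$
By (16), $|m_0-m_1|\le A^2\varepsilon^2\sqrt{2M\tau}$. Together with (15), these inequalities give
$$\frac{\eta\varepsilon^2}8\le2\delta+4\mathbb E|Y|+\big(K\eta^2+2\gamma+\sqrt{2M\tau}\big)A^2\varepsilon^2.$$
If the constant $C$ of the statement is large enough, then $\sqrt{2M\tau}\le\eta/(64A^2)$ and, by (17), $4\mathbb E|Y|\le\eta\varepsilon^2/64$. It follows that $\delta\ge\eta\varepsilon^2/32$. $\square$

## 6. Appendix

### 6.1. Proof of Lemma 1

Fix the first sample, $\omega$ and $\mathbf i$, and write $f=f_\omega$. The variable $\langle\widehat g,e_{\mathbf i}\rangle$ is a real U-statistic of order $k$. Let $\pi_1,\dots,\pi_k$ be the Hoeffding projections of its symmetric kernel under $f$. Hoeffding's variance formula [8] reads
$$v_{\mathbf i}(\omega)=\sum_{j=1}^k\binom kj^2\binom nj^{-1}\int\pi_j^2\,f^{\otimes j}.$$
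Since $f\ge2^{-d}$, this implies
$$\|\pi_j\|\le Cn^{j/2}\sqrt{v_{\mathbf i}(\omega)}.\tag{18}$$
When $f$ is replaced by a bounded density $f+h$, the mean of the U-statistic changes by
$$\sum_{j=1}^k\binom kj\langle\pi_j,h^{\otimes j}\rangle.\tag{19}$$

Replace each $\omega_{l,i_l}$ by $\omega_{l,i_l}+t_l$, where $t_l\in\{0,-2\omega_{l,i_l}\}$. The density changes by
$$h=\sum_{I\ne\emptyset}\Big(\prod_{l\in I}t_l\Big)h_I.$$
Here $h_I$ is the tensor product with factors $\epsilon e_{i_l}$ for $l\in I$ and $p_l$ for $l\notin I$, so that $\|h_I\|\le C\epsilon^{|I|}$.

Expand (19) into terms indexed by $(I_1,\dots,I_j)$. The operator $\partial_{\mathbf i}$ annihilates every term which does not involve all of $t_1,\dots,t_d$. For the other terms, $|I_1|+\dots+|I_j|\ge d$. Their number depends only on $d$. By (18),
$$|\partial_{\mathbf i}\varphi_{\mathbf i}(\omega)|\le Cn^{k/2}\epsilon^d\sqrt{v_{\mathbf i}(\omega)}.$$
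The lemma follows from $\epsilon\le n^{-1/2}$ and $k\le d-1$. $\square$

### 6.2. Proof of Lemma 2

Put $a=P_Sf\in B$ and $\xi_l=\widehat a_l-a$. By independence of the blocks, $g$ is the Taylor polynomial of $\Lambda$ of degree $k$ at $a_0$, evaluated at $a$. Since $B$ is convex, Taylor's formula gives the bound on $\|g-\Lambda(a)\|$.

The difference $\widehat g-g$ is a linear combination, with coefficients at most $1$, of at most $2^{k+1}$ terms
$$U=\Lambda^{(j)}(a_0)[z_1,\dots,z_j].$$
Each $z_l$ is either $a-a_0$ or $\xi_l$, and $z_{l_0}=\xi_{l_0}$ for at least one index $l_0$. Given the pilot, the $z_l$ are independent. Also,
$$\|a-a_0\|^2\le4M,\qquad\mathbb E_0\|\xi_l\|^2\le MD/N.$$
Consequently $\prod_{l\ne l_0}\mathbb E_0\|z_l\|^2\le C$. Indeed, the product is empty if $s\le2$, and $D/N$ is bounded otherwise. This gives $\mathbb E_0\|U\|^2\le CD/n$.

Finally, given the pilot and the $z_l$ with $l\ne l_0$, the variable $\langle U,h\rangle$ is a linear form in $\xi_{l_0}$ of norm at most $L\|h\|\prod_{l\ne l_0}\|z_l\|$. The covariance operator of $\xi_{l_0}$ has norm at most $M/N$. Hence $\mathbb E_0\langle U,h\rangle^2\le C\|h\|^2/N$. Summing over the terms proves (4). $\square$

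## References

[1] S. Balakrishnan, E.H. Kennedy and L. Wasserman, The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116 (2023).

[2] P. Bickel and Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** (1988) 381–393.

[3] L. Birgé and P. Massart, Estimation of integral functionals of a density. *Ann. Statist.* **23** (1995) 11–29.

[4] T.T. Cai and M. Low, Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33** (2005) 2930–2956.

[5] G. Cleanthous, A.G. Georgiadis and O.V. Lepski, Adaptive estimation of $\mathbb L_2$-norm of a probability density and related topics I. Lower bounds. arXiv:2405.16515 (2024).

[6] D. Donoho and M. Nussbaum, Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** (1990) 290–323.

[7] E. Giné and R. Nickl, A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** (2008) 47–61.

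[8] W. Hoeffding, A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** (1948) 293–325.

[9] Z. Jia and Y. Polyanskiy, Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734 (2025).

[10] V. Koltchinskii and M. Li, Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129 (2023).

[11] V. Koltchinskii and M. Zhilova, Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57** (2021) 351–386.

[12] B. Laurent, Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** (1996) 659–681.

[13] B. Laurent, Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM: PS* **9** (2005) 1–18.

[14] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** (2000) 1302–1338.

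[15] A. McClean, S. Balakrishnan, E.H. Kennedy and L. Wasserman, Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175 (2024).

[16] A. Nemirovski, Topics in non-parametric statistics, in *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. *Lect. Notes Math.* **1738** (2000) 85–277.

[17] W.K. Newey and J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138 (2018).

[18] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** (2008) 335–421.

[19] A.B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer (2009).

[20] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** (1999) 1564–1599.
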